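# Sample-Efficient Adaptive Decentralized Learning: Finite-Variance and Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive decentralized algorithm AdaMDOS of Huang and Zhao (2024) finds an $\epsilon$-stationary point of a nonconvex stochastic problem with $O(\epsilon^{-3})$ samples per node. On $m$ nodes, the best known decentralized methods need $O(\epsilon^{-3}/m)$. We propose AdaRDO, an adaptive decentralized algorithm that reweights and reuses its samples. Under the same assumptions on the losses, namely smoothness and finite variance, it needs $\tilde O(d^{1/3}\epsilon^{-2}/m)$ samples per node in dimension $d$. It also has guarantees that do not depend on $d$. If the sample Hessians have effective rank at most $d_e$, it needs $\tilde O(d_e^{1/4}\epsilon^{-5/2}/m)$ samples, and $\tilde O(d_e^{1/2}\epsilon^{-2}/m)$ when the noise is bounded. The dependence $\epsilon^{-2}/m$ is optimal. AdaRDO uses $\tilde O(\epsilon^{-2})$ communication rounds, and its gradient count matches the best known one up to logarithms when $d\le 1/\epsilon$ or $d_e=O(1)$. For bounded noise, a variant reaches the sample exponent 2 in every dimension under assumptions on the Hessian of the global objective alone.

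## 1. Introduction

In decentralized learning, $m$ nodes train a common model and exchange messages only along the edges of a graph $G=(V,E)$. We study the **stochastic** problem

$$\min_{x\in\mathbb R^d}\ F(x)=\frac1m\sum_{i=1}^m f^i(x),\qquad f^i(x)=\mathbb E_{\xi\sim\mathcal D^i}\big[f^i(x;\xi)\big].\tag{1}$$

The losses may be nonconvex, and the unknown distributions $\mathcal D^i$ may differ arbitrarily. The goal is a point with $\mathbb E\|\nabla F(x)\|\le\epsilon$. We count three resources: samples drawn per node, gradients evaluated per node, and communication rounds.

Huang and Zhao (2024, Theorem 5.1) proved that AdaMDOS needs $O(\epsilon^{-3})$ of each. Without adaptive matrices, Xin et al. (2021b) obtain $O(\epsilon^{-3}/m)$ samples and $\tilde O(\epsilon^{-2})$ rounds. The exponent 3 is usually called optimal because of the lower bound of Arjevani et al. (2023). That bound counts oracle calls on high-dimensional instances, whereas a stored sample can serve many calls.

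The difficulty with reuse is that the iterates overfit the stored samples. Uniform convergence of gradients prevents this, but it costs $\tilde O(d\epsilon^{-2})$ samples even for light-tailed noise (Mei et al., 2018). It therefore gives no gain once $d\ge1/\epsilon$. This leaves the following question.

> *Can an adaptive decentralized algorithm use far fewer than $\epsilon^{-3}$ samples when the noise only has finite variance, or when the dimension exceeds the sample size?*

**Table 1.** Complexities per node for Problem (1), with $m\le1/\epsilon$. Logarithms, problem constants and the network factor in the rounds are omitted. The effective rank $d_e\le d$ is defined in Section 3.2.

| Algorithm | Setting | Samples | Gradients | Rounds |
|---|---|---|---|---|
| AdaMDOS (Huang and Zhao, 2024) | finite variance | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| ProxGT-SR-O (Xin et al., 2021b) | finite variance | $\epsilon^{-3}/m$ | $\epsilon^{-3}/m$ | $\epsilon^{-2}$ |
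| Uniform convergence (Mei et al., 2018) | light tails | $d\epsilon^{-2}/m$ | – | – |
| **AdaRDO** | finite variance | $d^{1/3}\epsilon^{-2}/m$ | $\epsilon^{-3}/m$ if $d\le1/\epsilon$ | $\epsilon^{-2}$ |
| **AdaRDO** | finite variance, any $d$ | $d_e^{1/4}\epsilon^{-5/2}/m$ | $d_e^{1/2}\epsilon^{-3}/m$ | $\epsilon^{-2}$ |
| **AdaRDO** | bounded noise, any $d$ | $d_e^{1/2}\epsilon^{-2}/m$ | $d_e^{1/2}\epsilon^{-3}/m$ | $\epsilon^{-2}$ |

The answer is yes in the regimes of Table 1. Our contributions are as follows.

1. We propose AdaRDO. It is built on a reusable estimator of vector means, whose error is governed by the variance and does not involve the dimension.
2. With finite variance only, we prove a sample complexity of $\tilde O(d^{1/3}\epsilon^{-2}/m)$. Up to logarithms, this beats both $\epsilon^{-3}/m$ and $d\epsilon^{-2}/m$ throughout $1\ll d\ll\epsilon^{-3}$.
3. We prove dimension-free bounds that beat $\epsilon^{-3}/m$ whenever $d_e\ll\epsilon^{-2}$. For $d_e=O(1)$ and bounded noise, the sample complexity is optimal and the other two costs match the best known ones, all up to logarithms.
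4. For bounded noise, we remove the smoothness assumption on individual samples, at the price of more gradient evaluations.

## 2. Related Works

We review the results we compare with and the ideas we borrow.

### 2.1 Decentralized and Adaptive Optimization

Chen et al. (2023) analyzed decentralized adaptive methods at the rate $\epsilon^{-4}$. The rate $\epsilon^{-3}$ comes from recursive variance reduction (Fang et al., 2018; Cutkosky and Orabona, 2019). Xin et al. (2021a,b) obtained it with linear speedup, and Chen et al. (2026) refined it for unequal noise levels. Our use of general local adaptive matrices follows Huang and Zhao (2024).

A recent minibatch-prox analysis (arXiv:2612.46078) reuses each minibatch and again obtains $\epsilon^{-3}$. It leaves the optimal rate with reuse open.

### 2.2 Reusing Samples

Noisy answers let one sample serve many adaptively chosen queries (Dwork et al., 2015; Bassily et al., 2016). Zhou et al. (2020) applied this to population gradients.

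The work closest to our estimator is Gribelyuk et al. (2026). They answer $k$ bounded scalar queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. The principle that a sample protected by noise admits an accurate reweighting appears there. We need a version for vector queries whose range may far exceed their standard deviation, and we prove it from first principles with the Hedge update (Freund and Schapire, 1997).

In high dimension, revealing accurate gradient estimates is provably expensive (Livni, 2022). For the dimension-free bounds we therefore let the estimates influence later queries only through noisy steps.

The binary tree of gradient differences is due to Asi et al. (2021), and Arora et al. (2023) used it for nonconvex problems. Charging isotropic noise to the trace of the Hessian is an idea from private optimization (Ma et al., 2022). Dimension-free guarantees on population gradients are known for generalized linear models (Foster et al., 2018; Arora et al., 2023). We do not assume that structure.

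## 3. Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm. The map $\mathrm{clip}_r$ is the projection onto the ball of radius $r$ about the origin, and it is 1-Lipschitz. Every symbol $g$ denotes a new independent $\mathcal N(0,I_d)$ vector. The notation $\tilde O$ hides logarithmic factors.

### 3.2 Assumptions

**Assumption 3.1 (Smoothness).** Every $\nabla f^i(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 3.2 (Sampling Oracle).** For all $i$ and $x$, the vector $\nabla f^i(x;\xi)$ has mean $\nabla f^i(x)$ and $\mathbb E\|\nabla f^i(x;\xi)-\nabla f^i(x)\|^2\le\sigma^2$.

**Assumption 3.3 (Lower Bounded).** The common initial point satisfies $F(x_0)-\inf F\le\Delta$.

**Assumption 3.4 (Network).** The graph $G$ is connected and undirected. It carries a symmetric doubly stochastic matrix $W$ whose nontrivial eigenvalues lie in $[-\nu,\nu]$, with $\nu<1$.

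**Assumption 3.5 (Adaptive Matrices).** The symmetric matrices $A^i_t$ satisfy $A_t^i\succeq\rho I_d\succ0$.

These correspond to Assumptions 3.1–3.5 of Huang and Zhao (2024). We use two more parameters, neither of which restricts the problem class.

- The **effective rank** $d_e\in[1,d]$ is any number with $\|\nabla^2f^i(x;\xi)\|_*\le Ld_e$ for all $i,\xi$ and almost every $x$. The value $d_e=d$ is always valid.
- The **noise range** $M\in[\sigma,\infty]$ is any uniform bound on $\|\nabla f^i(x;\xi)-\nabla f^i(x)\|$. The value $M=\infty$ is always valid. Lipschitz losses, which Huang and Zhao assume for Adam-like matrices, have $M<\infty$.

If each loss depends on $x$ through $k$ linear forms, which may vary with the sample, then $d_e\le k$. Thus $d_e=1$ for the sigmoid classification loss, although $\nabla^2F$ may have full rank.

Our algorithms compute exact averages along a breadth-first spanning tree. One average takes at most $2D$ rounds, where $D$ is the diameter of $G$. We have

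$$D\le1+\ln(2m)/\sqrt{1-\nu}$$

by the Chebyshev argument of Chung et al. (1994). Indeed, some polynomial $p$ of degree $j$ has $p(1)=1$ and $|p|\le2e^{-j\sqrt{1-\nu}}$ on $[-\nu,\nu]$. Once this is below $1/m$, every entry of $p(W)$ is positive.

The root draws all Gaussian vectors and includes them in its broadcasts, so all nodes hold the same iterate.

## 4. Adaptive Reweighting-Based Decentralized Algorithms

We first describe the estimator and then the optimization method that calls it.

### 4.1 Reweighted Estimator

A *query* is a tuple $\phi=(\phi^1,\dots,\phi^m)$ of $\mathbb R^d$-valued functions of a sample. Its mean is $\mu=\frac1m\sum_i\mu^i$, where $\mu^i=\mathbb E_{\mathcal D^i}\phi^i$. For a sample $\xi$ stored at node $i$, we write $\phi(\xi)$ for $\phi^i(\xi)$.

---

**Algorithm 1: Reweighted Estimator**

1. **Input:** a multiple $n$ of $m$, integers $J,R\ge1$, and $r,\tau>0$. Put $\tau_j=2^{j+1}\sqrt R\,\tau$ and $\eta_j=1/(r^2+n\tau_j^2)$.
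2. **Initialize:** for each layer $j=0,\dots,J$, every node draws $n/m$ pairs $(\xi_p,\xi'_p)$ of independent samples. Let $\mathcal P_j$ index the $n$ pairs of layer $j$. Set all scores $z_p=0$.
3. **On a query $\phi$,** repeat lines 4–6 $R$ times.
4. For $j\le J$, compute $v^j=\frac1n\sum_{p\in\mathcal P_j}\big[\pi_p\phi(\xi_p)+(1-\pi_p)\phi(\xi_p')\big]$, where $\pi_p=1/(1+e^{-z_p})$.
5. For $j<J$, set $u^j=v^{j+1}-v^j+\tau_jg^j$.
6. For $j<J$ and $p\in\mathcal P_j$, update $z_p\leftarrow z_p+\eta_j\langle u^j,\phi(\xi_p)-\phi(\xi'_p)\rangle$.
7. **Return** the average $y$ of the $R$ values of $v^0$. Keep the samples and scores for the next query.

---

Only layer 0 produces answers, so it is the most exposed to overfitting. At lines 5–6, each layer moves its weights toward the estimate of the next layer, which is protected by more noise. That noise enters a score only through an inner product, so its cost does not grow with $d$. Weights move only within a pair, which makes differences between the means $\mu^i$ harmless.

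One pass through lines 4–6 is an *inner step*. It needs one network average of $J+1$ vectors.

### 4.2 AdaRDO Algorithm for Stochastic Optimization

AdaRDO keeps one copy of Algorithm 1 for each level $h=0,\dots,H-1$. The copy at level $h$ is replaced by a new one after every $k_h$ queries.

---

**Algorithm 2: Adaptive Reweighting-Based Decentralized Optimization (AdaRDO)**

1. **Input:** $x_0,\epsilon,\alpha,T,H$, and the parameters of the copies.
2. **For** $t=0,\dots,T-1$, perform lines 3–6.
3. If $2^H$ divides $t$, let $w_t$ be the network average of the gradients at $x_t$ on $\lceil\sigma^2/(m\alpha^2)\rceil$ new samples per node.
4. Otherwise, let $2^h$ be the largest power of two dividing $t$, and put $t'=t-2^h$. Send the query
$$\phi_t^i(\xi)=\mathrm{clip}_{2^h\epsilon}\big(\nabla f^i(x_t;\xi)-\nabla f^i(x_{t'};\xi)\big)$$
to level $h$, receive $y_t$, and set $w_t=w_{t'}+y_t+\alpha d^{-1/2}g_t$.
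5. Each node generates $A_t^i$. Let $P_t=\frac\rho m\sum_i(A_t^i)^{-1}$.
6. Set $x_{t+1}=x_t-\frac1{2L}\big(P_t\,\mathrm{clip}_\epsilon(w_t)+\alpha d_e^{-1/2}g_t'\big)$.
7. **Output:** a uniformly random element of $\{x_0,\dots,x_{T-1}\}$.

---

At line 4, the queries are bounded even when the gradient noise is not. The restart period $2^H$ balances their range against the cost of the new samples at line 3.

At line 5, $A_t^i$ may be any function of $x_0,\dots,x_t$ and of independent auxiliary samples. It may not read $w_t$ or the samples of Algorithm 1. For example, one can apply the Adam-like or Barzilai–Borwein-like rule of Huang and Zhao (2024) to one stored auxiliary sample per node. Our counts exclude whatever the chosen rule consumes.

At line 6, the product with $P_t$ is one network average of vectors. The noise added there can have a very large norm, but its effect on $F$ is controlled by $d_e$.

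## 5. Convergence Analysis

This section states the guarantees, and the Appendix proves them. Throughout, $0<\epsilon\le\min\{\sigma/\sqrt m,\sqrt{L\Delta}\}$. We put $q=\sigma/\epsilon$ and let $T$ be the least power of two with $T\ge16L\Delta/\epsilon^2$. Thus $q^2\ge m$ and $T\ge16$.

### 5.1 Accuracy of the Reweighted Estimator

For $0<s\le r$, a query is *$(r,s)$-bounded* if $\|\phi^i(\xi)-\mu^i\|\le r$ and $\mathbb E\|\phi^i(\xi)-\mu^i\|^2\le s^2$ for all $i$ and $\xi$.

A *$\tau$-noisy user* submits such queries $\phi_1,\dots,\phi_k$ but does not see the answers $y_t$. After query $t$, it sees $U$ successive *releases*

$$\psi(y_t)+\sqrt U\,\tau g,$$

where $U$ is fixed and each $\psi:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz. Every query and every map $\psi$ is a measurable function of the earlier releases and of side information $\omega$. The variable $\omega$ is independent of the estimator's samples, its Gaussian vectors, and the release noise.

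**Lemma 5.1.** *Suppose that*

$$(n\tau)^2\ge250Jkr^2\qquad\text{and}\qquad2^J\ge1000\,kRn\,r^2/s^2.\tag{2}$$

*Then, against every $\tau$-noisy user, Algorithm 1 satisfies*

$$\frac1k\sum_{t=1}^k\mathbb E\|y_t-\mu_t\|^2\le\frac{262Js^2}{n}+\frac{87r^2s^2}{Rn^2\tau^2}.\tag{3}$$

The first term is the error of a new sample of size $n$, up to a factor $O(J)$. The second term is reduced by increasing $R$, which needs no further samples or gradients.

### 5.2 Convergence Properties of AdaRDO

Define

$$N=q^2+\min\Big\{(dT^2q^2)^{1/3},\ \ (d_eT^3q^4)^{1/4},\ \ \frac{2M}\epsilon\sqrt{T\min\{d_e,\tfrac{d\epsilon}{2M}\}}\Big\},\tag{4}$$

$$b=m+q+\min\big\{\sqrt{d_e}\,(q+\sqrt T),\ \ \sqrt{qd}+Td/N\big\}.\tag{5}$$

The last entry in (4) is dropped when $M=\infty$. Let $H$ be the least nonnegative integer with $2^H\ge Tq^2/N$, so that $2^H\le T$. Set

$$\chi=16\log_2T,\qquad\alpha=\epsilon/\chi,\qquad J=\lceil24\log_2(TN)\rceil,\qquad\Gamma=2100J\chi^2.$$

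For $h<H$, put

$$T_h=T/2^{h+1},\qquad N_h=\min\{N,2^hb\},\qquad d_h=\min\{d,2^hd_e\},$$

$$r_h=\min\{2^{h+1}\epsilon,4M\},\qquad s_h=\min\{2^h\epsilon,2\sigma\},\qquad\theta_h=d_hr_h^2/\epsilon^2.$$

Let $k_h\in\{1,2,4,\dots\}$ be minimal with $k_h\ge T_hN_h/N$. The copies at level $h$ use the parameters $J$ and

$$n_h=m\lceil\Gamma N_h/m\rceil,\qquad R_h=\big\lceil\theta_hs_h^2/(\epsilon^2N_h^2)\big\rceil,\qquad r=r_h,\qquad\tau=\alpha/\sqrt{d_h}.$$

**Theorem 5.2.** *Under Assumptions 3.1–3.5, Algorithm 2 with these parameters satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\lambda_{\min}(P_t)\,\|\nabla F(x_t)\|\big]\le\epsilon.\tag{6}$$

*Each node draws $O(J^5N/m)$ samples and evaluates $O(J^5(Tb+N)/m)$ gradients. The algorithm uses $O(JD(T+q^2))$ rounds, with $O(J)$ vectors per message.*

**Remark 5.3.** If $\|A_t^i\|\le\kappa\rho$, then $\lambda_{\min}(P_t)\ge1/\kappa$, and the output satisfies $\mathbb E\|\nabla F\|\le\kappa\epsilon$. The theorem of Huang and Zhao (2024) carries the corresponding root-mean-square factor. They also bound it through a uniform bound on $\|A^i_t\|$ to obtain their complexity.

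**Remark 5.4.** By (4), the number of samples per node is at most

$$\tilde O\left(\frac{\sigma^2}{m\epsilon^2}+\frac1m\min\left\{\frac{d^{1/3}(L\Delta\sigma)^{2/3}}{\epsilon^2},\ \frac{d_e^{1/4}(L\Delta)^{3/4}\sigma}{\epsilon^{5/2}},\ \frac{M\sqrt{d_eL\Delta}}{\epsilon^2}\right\}\right).$$

Let $S=L\Delta\sigma\epsilon^{-3}$, the leading term of the total sample size of Xin et al. (2021b). The first two entries of the minimum equal $S(d/S)^{1/3}$ and $S(d_e\epsilon^2/(L\Delta))^{1/4}$. The gain is therefore polynomial when $d\ll S$, and also when $d_e\ll L\Delta/\epsilon^2$, however large $d$ is. Table 1 follows from (4) and (5).

The next bound is standard (Foster et al., 2019; Arora et al., 2023). It shows that the dependence $\epsilon^{-2}/m$ cannot be improved.

**Proposition 5.5.** *Let $\epsilon\le\min\{\sigma/8,\sqrt{L\Delta/8}\}$. Suppose an algorithm with a fixed sample budget guarantees $\mathbb E\|\nabla F\|\le\epsilon$ on all problems with $d_e=1$ and $M=2\sigma$. Then it draws at least $\sigma^2/(57\epsilon^2)$ samples in total, even with unlimited computation and communication.*

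### 5.3 Convergence Properties without Sample Smoothness

For bounded noise, one can query the gradients directly.

**Theorem 5.6.** *Let Assumptions 3.2–3.5 hold with $M<\infty$. In place of Assumption 3.1, suppose that $F$ is $L$-smooth and that $\operatorname{tr}\nabla^2F\le Ld_F$ almost everywhere, where $d_F\ge1$. Put*

$$N=q^2+\sqrt{d_FT}\,M/\epsilon,\qquad\alpha=\epsilon/8,\qquad J=\lceil24\log_2(TN)\rceil.$$

*Run lines 5–6 of Algorithm 2 with $d_F$ in place of $d_e$. Let $w_t$ be the answer to the query $\nabla f^i(x_t;\cdot)$ from a single copy of Algorithm 1 with*

$$n=m\lceil10^5JN/m\rceil,\qquad R=\lceil q^2/T\rceil,\qquad r=M,\qquad\tau=\alpha/\sqrt{d_F}.$$

*Then (6) holds. Each node draws*

$$O(J^2N/m)=\tilde O\Big(\frac{\sigma^2+M\sqrt{d_FL\Delta}}{m\epsilon^2}\Big)$$

*samples and evaluates $T$ gradients on each. The number of rounds is $O(D(T+q^2))$.*

## 6. Conclusion

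Under the smoothness and variance assumptions of AdaMDOS, we reduced the sample complexity from $O(\epsilon^{-3})$ to $\tilde O(d^{1/3}\epsilon^{-2}/m)$. We also obtained dimension-free rates governed by the effective rank of the Hessians.

Several limitations remain. With finite variance only, our bound gives no gain when both $d\gtrsim\epsilon^{-3}$ and $d_e\gtrsim\epsilon^{-2}$. We have not shown that the powers of $d$ and $d_e$, or the exponent $5/2$, are optimal. We do not improve the gradient complexity of the finite-sum method AdaMDOF. Finally, AdaRDO uses the problem parameters and exact averaging on a spanning tree, its constants are large, and we have not tested it numerically.

## A. Appendix

We begin with three auxiliary lemmas.

**Lemma A.1.** *Let $f$ be $L$-smooth and $\zeta\sim\mathcal N(0,aI_d)$.*

*(i) If $\operatorname{tr}\nabla^2f\le Lc$ almost everywhere, then $\mathbb Ef(x+\zeta)\le f(x)+Lca/2$.*

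*(ii) If $\|\nabla^2f\|_*\le Lc$ almost everywhere, then $\mathbb E\|\nabla f(x+\zeta)-\nabla f(x)\|^2\le5L^2ca$.*

*Proof.* Gaussian integration by parts gives $\frac{d}{da}\mathbb Ef(x+\sqrt a\,g)=\frac12\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt a\,g)$. This proves (i).

For (ii), the Gaussian Poincaré inequality bounds the total variance of $\nabla f(x+\zeta)$ by $a\,\mathbb E\|\nabla^2f(x+\zeta)\|_F^2\le L^2ca$. To control the mean, let $u(x)=\mathbb Ef(x+\zeta)-f(x)$. This function is $2L$-smooth, and $|u|\le Lca/2$ by (i) applied to $\pm f$. A gradient step of size $1/(2L)$ decreases $u$ by at least $\|\nabla u(x)\|^2/(4L)$. Hence $\|\nabla u(x)\|^2\le4L^2ca$. Adding the two bounds proves (ii). ∎

**Lemma A.2.** *Let $(g_e)$ be a finite adapted sequence of standard Gaussian vectors, each independent of the past, and let $(\delta_e)$ be predictable. Put*

$$X=\sum_e\langle\delta_e,g_e\rangle,\quad V=\sum_e\|\delta_e\|^2,\quad\Lambda=e^{X-V/2},\quad\beta=|\Lambda-1|,\quad\mathcal B=\{\beta>1/4\}.$$

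*If $V\le\bar V\le1/(200J)$ for a constant $\bar V$ and some $J\ge1$, then*

$$\mathbb E[\beta^21_{\mathcal B^c}]\le\tfrac{25}{16}\mathbb EV,\qquad\mathbb E[\beta^21_{\mathcal B}]\le500\bar V2^{-J},\qquad\mathbb E\beta\le\sqrt{\bar V}.$$

*Proof.* For every real $\lambda$ we have $\mathbb Ee^{\lambda X-\lambda^2V/2}=1$. In particular $\mathbb E[\Lambda-1-\ln\Lambda]=\mathbb EV/2$. On $\mathcal B^c$, Taylor's formula gives $\Lambda-1-\ln\Lambda\ge\frac8{25}\beta^2$, which proves the first bound. Pinsker's inequality gives the third.

If $|X|\le1/5$, then $\ln\Lambda\in[-1/4,1/5]$ and so $\beta\le1/4$. Thus $\Pr(\mathcal B)\le2e^{-1/(50\bar V)}$. Also $\mathbb E\beta^4\le1+\mathbb E\Lambda^4\le1+e^{6\bar V}\le3$. By Cauchy–Schwarz,

$$\mathbb E[\beta^21_{\mathcal B}]\le2.5\big(e^{-1/(200\bar V)}\big)^2\le2.5\cdot200\bar V\cdot2^{-J}.\qquad∎$$

**Lemma A.3.** *Let $F$ be $L$-smooth and $\alpha\le\epsilon/2$. Suppose that the noise at line 6 of Algorithm 2, added to any fixed point, increases $F$ by at most $\alpha^2/(8L)$ in expectation. Put $e_t=w_t-\nabla F(x_t)$. If $\frac1T\sum_t\mathbb E\|e_t\|\le\epsilon/8$, then (6) holds.*

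*Proof.* Write $c_t=\mathrm{clip}_\epsilon(w_t)$ and $\lambda_t=\lambda_{\min}(P_t)$. We have $0\prec P_t\preceq I_d$ and $\|w_t\|\|c_t\|\ge\epsilon\|w_t\|-\epsilon^2/4$. Since $c_t$ is a nonnegative multiple of $w_t$,

$$\langle\nabla F(x_t),P_tc_t\rangle\ge\lambda_t\|w_t\|\|c_t\|-\epsilon\|e_t\|\ge\epsilon\big(\lambda_t\|\nabla F(x_t)\|-\epsilon/4-2\|e_t\|\big).$$

The vector $g_t'$ is independent of $(x_t,P_t,c_t)$, so smoothness gives

$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\frac1{2L}\mathbb E\langle\nabla F(x_t),P_tc_t\rangle+\frac{\epsilon^2+\alpha^2}{8L}.$$

After summing over $t$, the left side of (6) is at most

$$\frac{2L\Delta}{\epsilon T}+\frac\epsilon2+\frac{\alpha^2}{4\epsilon}+\frac2T\sum_t\mathbb E\|e_t\|\le\frac\epsilon8+\frac\epsilon2+\frac\epsilon{16}+\frac\epsilon4\le\epsilon.\qquad∎$$

### A.1 Analysis of the Reweighted Estimator

*Proof of Lemma 5.1.* Index the $K=kR$ inner steps by $l$. Write $\phi_l$ and $\mu_l$ for the query in force and its mean. Let

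$$e_l^j=v_l^j-\mu_l,\qquad\mathcal E_j=\frac1K\sum_l\mathbb E\|e^j_l\|^2.$$

By Jensen's inequality, it suffices to bound $\mathcal E_0$.

For a pair $p=(\xi,\xi')$ at node $i$, write $\bar\phi_l=\phi_l^i-\mu_l^i$ and

$$c_{l,p}=\pi_{l,p}\bar\phi_l(\xi)+(1-\pi_{l,p})\bar\phi_l(\xi'),\qquad\Phi_{l,p}=\phi_l(\xi)-\phi_l(\xi').$$

Then $\|c_{l,p}\|\le r$, $\|\Phi_{l,p}\|\le2r$, and $e^j_l=\frac1n\sum_{p\in\mathcal P_j}c_{l,p}$.

**Step 1: removing one pair.** The *transcript* consists of all vectors $u_l^j$ and all releases. Let $\mathbb P$ be the joint law of $\omega$, the samples and the transcript. Queries, scores and the vectors $c_{l,p}$ are fixed functions of these variables.

Fix $p=(\xi,\xi')\in\mathcal P_j$, stored at node $i$. Let $\mathbb Q$ be the law of the modified run in which the summand of $p$ at line 4 is replaced by $\mu_l^i$. Under $\mathbb Q$, the pair is independent of $\omega$, the other samples and the transcript.

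Given $\omega$, the samples and the earlier entries, each transcript entry is Gaussian with the same covariance under both laws. The means differ only in the following entries.

- For $u_l^j$ and $u_l^{j-1}$, when they exist, the means differ by $\|c_{l,p}\|/n$ in norm.
- If $j=0$, then for each release the squared difference is at most $\frac1{Rn^2}\sum_l\|c_{l,p}\|^2$. The sum runs over the $R$ inner steps of that query, and we used that $\psi$ is 1-Lipschitz.

Each query has $U$ releases of variance $U\tau^2$, and $R\tau^2=\tau_0^2/4$. Hence, under $\mathbb Q$, the density $\Lambda=d\mathbb P/d\mathbb Q$ has the form in Lemma A.2, with

$$V\le\frac5{(n\tau_j)^2}\sum_l\|c_{l,p}\|^2\le\bar V_j:=\frac{5Kr^2}{(n\tau_j)^2}\le\frac{4^{-j}}{200J}.$$

The last inequality is the first condition in (2).

Put $\vartheta_j=Ks^2/(n\tau_j)^2$. Since $\|c_{l,p}\|^2\le\|\bar\phi_l(\xi)\|^2+\|\bar\phi_l(\xi')\|^2$, independence gives $\mathbb E_{\mathbb Q}V\le10\vartheta_j$. Lemma A.2 and the second condition in (2) now yield

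$$8\,\mathbb E_{\mathbb Q}[\beta^21_{\mathcal B^c}]\le125\vartheta_j,\qquad\mathbb E_{\mathbb Q}[\beta^21_{\mathcal B}]\le\frac{\bar V_js^2}{2Knr^2}=\frac{5s^2}{2n^3\tau_j^2}.\tag{7}$$

The last quantity is also at most $s^2/(400r^2)$. We have $\Lambda\le\frac54+\beta1_{\mathcal B}$, $\mathbb E_{\mathbb Q}\|\Phi_{l,p}\|^2\le2s^2$ and $\mathbb E_{\mathbb Q}\|\Phi_{l,p}\|^4\le8r^2s^2$. Cauchy–Schwarz then gives

$$\mathbb E_{\mathbb P}\|\Phi_{l,p}\|^2\le\tfrac52s^2+\sqrt{8/400}\,s^2\le4s^2.\tag{8}$$

**Step 2: the last layer.** Let $p\in\mathcal P_J$, so that $\pi_{l,p}=1/2$. The variable

$$Y_p=\Big\langle c_{l,p},\ \frac1n\sum_{p'\in\mathcal P_J}c_{l,p'}\Big\rangle$$

satisfies $|Y_p|\le r^2$. Under $\mathbb Q$ its cross terms have mean zero, so $\mathbb E_{\mathbb Q}Y_p\le s^2/(2n)$. By Lemma A.2 and (2),

$$\mathbb E_{\mathbb P}Y_p\le\frac{s^2}{2n}+r^22^{-J}\le\frac{s^2}n.$$

Averaging over $p$ and $l$ gives $\mathcal E_J\le s^2/n$.

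**Step 3: a lower bound on the potential.** For $j<J$ and $p\in\mathcal P_j$, define

$$a=\eta_j\sum_l\langle u_l^j,\bar\phi_l(\xi)\rangle,\qquad a'=\eta_j\sum_l\langle u_l^j,\bar\phi_l(\xi')\rangle,$$

$$\Psi_p=\ln\frac{e^a+e^{a'}}2=\frac{a+a'}2+\ln\cosh\frac{a-a'}2.$$

Let $\bar a=\max\{|a|,|a'|\}$, so that $|\Psi_p|\le\bar a$. Under $\mathbb Q$, given everything except the pair, $a$ and $a'$ are independent and identically distributed with mean zero. Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\Psi_p\ge\mathbb E_{\mathbb Q}\ln\cosh(a/2)\ge\tfrac12\mathbb E_{\mathbb Q}\ln\cosh(\bar a/2).$$

Therefore

$$-\mathbb E_{\mathbb P}\Psi_p\le\mathbb E_{\mathbb Q}\big[\beta\bar a-\tfrac12\ln\cosh(\bar a/2)\big].$$

For $0\le y\le1$, the conjugate of $\ln\cosh$ equals $\frac12[(1+y)\ln(1+y)+(1-y)\ln(1-y)]$, which is at most $y^2$. Taking $y=4\beta$ shows that the integrand is at most $8\beta^2$ on $\mathcal B^c$. On $\mathcal B$ it is at most $\beta\bar a$.

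Under $\mathbb Q$, the vector $u_l^j$ is a predictable vector of norm at most $2r$ plus $\tau_jg$. Hence $\mathbb E_{\mathbb Q}\langle u_l^j,\bar\phi_l(\xi)\rangle^2\le(4r^2+\tau_j^2)s^2$, and

$$\mathbb E_{\mathbb Q}\bar a^2\le2K^2\eta_j^2(4r^2+\tau_j^2)s^2\le\frac{8K^2s^2}{n\tau_j^2}.$$

By (7) and Cauchy–Schwarz,

$$-\mathbb E_{\mathbb P}\Psi_p\le125\vartheta_j+\sqrt{20}\,\vartheta_j\le130\vartheta_j.\tag{9}$$

**Step 4: an upper bound on the potential.** The score $z_p$ is the difference of the partial sums that define $a$ and $a'$. Hoeffding's lemma states that

$$\ln\big(\pi e^x+(1-\pi)e^{x'}\big)\le\pi x+(1-\pi)x'+(x-x')^2/8.$$

Applying it to each increment of the potential gives

$$\Psi_p\le\eta_j\sum_l\langle u_l^j,c_{l,p}\rangle+\frac{\eta_j^2}8\sum_l\langle u_l^j,\Phi_{l,p}\rangle^2.\tag{10}$$

Under $\mathbb P$ we have $u_l^j=e_l^{j+1}-e_l^j+\tau_jg$, with $g$ independent of the past. Using (8),

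$$2\,\mathbb E\langle u_l^j,e_l^j\rangle=\mathbb E\big[\|e_l^{j+1}\|^2-\|e_l^j\|^2-\|e_l^{j+1}-e_l^j\|^2\big],$$

$$\mathbb E\langle u_l^j,\Phi_{l,p}\rangle^2\le4r^2\,\mathbb E\|e_l^{j+1}-e_l^j\|^2+4\tau_j^2s^2.$$

Average (10) over $p\in\mathcal P_j$ and apply (9). Since $\eta_jr^2\le1$, the terms $\|e_l^{j+1}-e_l^j\|^2$ have a nonpositive total coefficient. We obtain

$$\mathcal E_j-\mathcal E_{j+1}\le\frac{260\vartheta_j}{\eta_jK}+\eta_j\tau_j^2s^2\le\frac{261s^2}n+\frac{260r^2s^2}{n^2\tau_j^2}.$$

Now sum over $j<J$, and use Step 2 and $\sum_j\tau_j^{-2}\le1/(3R\tau^2)$. This proves (3). ∎

### A.2 Convergence Analysis of AdaRDO

**Lemma A.4.** *For every $h<H$,*

$$s_h^2\le4\epsilon^2N_h,\qquad k_h\theta_h\le4N_h^2,\qquad T_hR_h\le T_h+8(T+q^2).$$

*Proof.* The first bound follows from $s_h^2/\epsilon^2\le\min\{2^{h+1}q,4q^2\}$, together with $b\ge q$ and $N\ge q^2$.

Put $\ell=\min\{Tq^2/N,\,2M/\epsilon\}\le T$ and $\bar d=\min\{d,d_e\ell\}$. Then

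$$T\bar d\ell\le\min\Big\{\frac{dT^2q^2}N,\ \frac{d_eT^3q^4}{N^2},\ \frac{4d_eTM^2}{\epsilon^2},\ \frac{2dTM}\epsilon\Big\}\le N^2\tag{11}$$

by (4). In particular $T\bar d/N\le\sqrt{T\bar d/\ell}\le\sqrt{Td_e}$. Either entry of the minimum in (5) therefore gives

$$b^2\ge\bar d,\qquad b\ge T\bar d/N,\qquad b^2\ge\min\{qd,q^2d_e\}.\tag{12}$$

Let $a=\min\{2^h,2M/\epsilon\}$. Since $h<H$, we have $a\le\ell$. Also $r_h=2\epsilon a$ and $d_h\le(2^h/a)\bar d$. Thus

$$\theta_h=4a^2d_h\le4\bar d\,2^h\min\{2^h,\ell\}.$$

*Case $N_h=N$.* Here $k_h=T_h$, and $T_h\theta_h\le2T\bar d\ell\le2N^2$ by (11). It follows that $T_hR_h\le T_h+2s_h^2/\epsilon^2\le T_h+8q^2$.

*Case $N_h=2^hb$.* Here $k_h\le\max\{1,Tb/N\}$, so $k_h\bar d\le b^2$ by (12). This gives $k_h\theta_h\le4N_h^2$. Finally, $\theta_h\le4d_h4^h$ and (12) give

$$T_hR_h-T_h\le\frac{2Td_h\min\{2^h,4q^22^{-h}\}}{b^2}\le\frac{2T\min\{2qd,4q^2d_e\}}{b^2}\le8T.\qquad∎$$

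**Lemma A.5.** *Every copy of Algorithm 1 used by AdaRDO has mean squared error at most $\alpha^2$, averaged over its queries.*

*Proof.* Level $h$ receives $T_h$ queries, and $k_h$ divides $T_h$. So each copy receives exactly $k_h$ queries. Fix one copy. We check the hypotheses of Lemma 5.1.

*The queries are $(r_h,s_h)$-bounded.* Their values have norm at most $2^h\epsilon$. Before clipping, the gradient difference at a node has variance at most $4\sigma^2$, and its range has diameter at most $4M$. A 1-Lipschitz map increases neither quantity. We also have $1\le r_h/s_h\le T$.

*The rest of the algorithm is a $\tau$-noisy user.* Let $\omega$ contain all randomness except that of this copy and of the releases specified next.

If $d_h=d$, take $U=1$ and the releases $y_t+\alpha d^{-1/2}g_t$. The algorithm uses $y_t$ only through this vector.

Otherwise $d_h=2^hd_e$. Unrolling line 4 shows that $y_t$ is a summand of $w_{t''}$ exactly when $t\le t''<t+2^h$. These times precede the next query of level $h$. Take $U=2^h$ and the releases

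$$P_{t''}\,\mathrm{clip}_\epsilon(w_{t''})+\alpha d_e^{-1/2}g'_{t''},\qquad t\le t''<t+2^h.$$

Their noise level is $\sqrt U\tau$. The other summands of $w_{t''}$ and the matrix $P_{t''}$ are functions of $\omega$ and the iterates so far. By induction, those iterates are functions of $\omega$ and the earlier releases. Since $\|P_{t''}\|\le1$, each release applies an admissible 1-Lipschitz map to $y_t$.

*Conditions (2) hold.* Since $N_h\ge m$, we have $\Gamma N_h\le n_h\le2\Gamma N_h$. The first condition reads $n_h^2\ge250J\chi^2k_h\theta_h$. It follows from Lemma A.4 and $\Gamma^2\ge1000J\chi^2$.

For the second, Lemma A.4 gives $k_hR_h\le T+16q^2\le2TN$. Using $\chi\le4T$ and $T\ge16$,

$$1000\,k_hR_hn_h\,r_h^2/s_h^2\le1.4\cdot10^8JT^5N^2\le J(TN)^{12}\le J2^{J/2}\le2^J.$$

Lemma 5.1 now applies. By Lemma A.4 and the choice of $R_h$, the right side of (3) is at most

$$\frac{1048J\epsilon^2}{\Gamma}+\frac{87\chi^2\epsilon^2}{\Gamma^2}\le\frac{\alpha^2}2+\frac{\alpha^2}2.\qquad∎$$

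*Proof of Theorem 5.2.*

**Clipping bias.** Consider a query of level $h$ at time $t$. By line 6,

$$x_t=x_{t'}+\zeta+v,\qquad\|v\|\le\frac{2^h\epsilon}{2L},\qquad\zeta\sim\mathcal N\Big(0,\frac{2^h\alpha^2}{4L^2d_e}I_d\Big).$$

Here $\zeta$ is independent of $x_{t'}$, while $v$ may depend on $\zeta$. For an independent sample $\xi\sim\mathcal D^i$, let

$$Z=\|\nabla f^i(x_{t'}+\zeta;\xi)-\nabla f^i(x_{t'};\xi)\|.$$

Lemma A.1(ii) gives $\mathbb EZ^2\le\frac542^h\alpha^2$. The unclipped difference has norm at most $Z+2^h\epsilon/2$. Clipping therefore changes it by at most

$$(Z-2^h\epsilon/2)_+\le\frac{Z^2}{2^{h+1}\epsilon}.$$

So the mean $\mu_t$ of the query satisfies

$$\mathbb E\|\mu_t-\nabla F(x_t)+\nabla F(x_{t'})\|\le\frac{5\alpha^2}{8\epsilon}\le\alpha.\tag{13}$$

**Gradient error.** Let $e_t=w_t-\nabla F(x_t)$. At a restart, $\mathbb E\|e_t\|\le\alpha$, because the samples are new. At other times,

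$$e_t-e_{t'}=(y_t-\mu_t)+\big(\mu_t-\nabla F(x_t)+\nabla F(x_{t'})\big)+\alpha d^{-1/2}g_t.$$

By Lemma A.5 and (13), the expected norm of this increment is at most $3\alpha$ on average over the $T_h$ queries of level $h$. Each increment occurs in $2^h$ of the errors, and $2^hT_h=T/2$. Hence

$$\frac1T\sum_t\mathbb E\|e_t\|\le\alpha\big(1+\tfrac32H\big)\le2\alpha\log_2T=\frac\epsilon8.$$

Applying Lemma A.1(i) to each loss and averaging shows that the noise at line 6 raises $F$ by at most $\alpha^2/(8L)$ in expectation. Lemma A.3 now gives (6).

**Samples.** Level $h$ uses $T_h/k_h\le N/N_h$ copies. Each copy stores at most $4(J+1)\Gamma N_h/m$ samples per node. There are $H\le J$ levels and $\Gamma=O(J^3)$, so the total is $O(J^5N/m)$.

There are also $T/2^H\le N/q^2$ restarts. Each draws at most $2\chi^2q^2/m$ samples per node, which adds $O(J^2N/m)$.

**Gradients.** A query evaluates two gradients on each stored sample, and its inner steps reuse these values. Since $T_hN_h\le Tb/2$, the queries cost $O(J^5Tb/m)$ gradients per node. The restarts add $O(J^2N/m)$.

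**Rounds.** By Lemma A.4 there are at most $T+8H(T+q^2)$ inner steps. Lines 3 and 6 need at most $2T$ further averages. Each average takes at most $2D$ rounds. ∎

### A.3 Proof of the Lower Bound

*Proof of Proposition 5.5.* At every node, take

$$f(x;\xi)=\tfrac L2x_{(1)}^2+\sigma\xi x_{(1)},$$

where $x_{(1)}$ is the first coordinate of $x$. The sample $\xi\in\{\pm1\}$ has mean $\varrho$ or $-\varrho$, with $\varrho=4\epsilon/\sigma\le1/2$. Both instances satisfy the assumptions with $x_0=0$, $d_e=1$ and $M=2\sigma$.

At every point, their gradient norms sum to at least $8\epsilon$. An algorithm that succeeds on both therefore has output laws at total variation distance at least $3/4$. One sample contributes Kullback–Leibler divergence $\varrho\ln\frac{1+\varrho}{1-\varrho}\le4\varrho^2$. With $S$ samples, Pinsker's inequality gives $9/16\le2S\varrho^2$. Thus $S\ge\sigma^2/(57\epsilon^2)$. ∎

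### A.4 Convergence Analysis without Sample Smoothness

*Proof of Theorem 5.6.* The queries are $(M,\sigma)$-bounded. The algorithm is a $\tau$-noisy user with $k=T$, $U=1$ and $\psi=P_t\,\mathrm{clip}_\epsilon$.

The first condition in (2) holds because $(n\tau)^2\ge10^{10}J^2TM^2/64$. For the second, use $TR\le2TN$, $n\le2\cdot10^5JN$ and $M/\sigma\le N$. These give

$$1000\,TRn\,M^2/\sigma^2\le4\cdot10^8JTN^4\le J(TN)^{12}\le2^J.$$

By Lemma 5.1 and $TR\ge q^2$,

$$\frac1T\sum_t\mathbb E\|w_t-\nabla F(x_t)\|^2\le\frac{262\,\epsilon^2}{10^5}+\frac{87\cdot64\,\epsilon^2}{10^{10}}\le\frac{\epsilon^2}{64}.$$

Lemma A.1(i), applied to $F$, verifies the noise hypothesis of Lemma A.3. That lemma gives (6).

Each node stores $2(J+1)n/m=O(J^2N/m)$ samples and evaluates one gradient on each per iteration. The number of network averages is $TR+T\le2T+q^2$. ∎
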